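# Visit Counts Help in Moderation: The Complexity of Randomized Node Counting on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Node Counting explores a graph by always moving to a least visited neighbor, and it needs superpolynomial time on some undirected graphs. We analyze its randomized version, which chooses a neighbor that has been visited $k$ times with probability proportional to $1/a(k)$. Suppose that $a$ is nondecreasing and $a(2k)/a(k)\to2^\alpha$, where $0\le\alpha\le\infty$. Then the worst-case expected time to reach a goal in a connected undirected graph with $n$ states, or to cover the graph, is polynomial if and only if $\alpha$ is finite. For $0<\alpha\le1$, it is polynomially smaller than the $\Theta(n^3)$ worst case of a random walk. For finite $\alpha\ge(1+\sqrt5)/2$, it is $n^{2+2\alpha^2/(1+2\alpha)+o(1)}$. For $a(k)=(1+k)^\alpha$, the method converges in the long run to a Markov chain, whose worst-case hitting time we determine for every $\alpha>0$. This time is smallest at $\alpha=1/\sqrt2$, where it is $\Theta(n^{1+\sqrt2})$.

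## 1 Introduction

An agent in an unknown environment can count its visits to each state and prefer the states that it has seen less often. Node Counting [Thrun, 1992] is the greedy form of this idea: it always moves to a neighbor with the smallest count. The purpose of counting is to improve on a random walk, which needs $\Theta(n^3)$ expected steps on the worst undirected graphs with $n$ states [Brightwell and Winkler, 1990; Feige, 1995].

In the worst case, the greedy form defeats this purpose. Node Counting can need $\Omega(n^{\sqrt n})$ steps on undirected trees if ties are broken badly [Szymanski and Koenig, 1998]. Related constructions and an exponential upper bound appear in [Akash et al., 2017], and the case of grids is posed in [Koenig, 2010]. The standard remedies use other information. Learning Real-Time A* (LRTA*) stores estimates of goal distances [Korf, 1990], edge counting stores a counter for each edge [Cooper et al., 2011], and the minimum-degree walk achieves $O(n^2)$ by inspecting the degrees of neighbors [David and Feige, 2018]. This leaves open whether a preference for less visited states is harmful in itself, or only when it is too strong.

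The strength of the preference can be varied by choosing a neighbor with count $k$ with probability proportional to $1/a(k)$, for a penalty function $a$. The penalty $e^{ck}$ gives Boltzmann exploration, which physicists call the "true" self-avoiding walk [Amit et al., 1983]. Power penalties have been analyzed for edge counts on the line [Tóth, 1996]. They have also been analyzed, with counts normalized by a target distribution, for long-run sampling on a fixed graph [Doshi et al., 2023]. We know of no earlier polynomial worst-case bound for an unbounded penalty on plain visit counts.

In this paper, we show that a mild preference improves the worst case, a stronger one worsens it, and the complexity is polynomial exactly when the index defined below is finite.

We use the following notation. The graph is simple, connected and undirected, and has $n\ge2$ states. The degree of state $s$ is $d(s)$, the maximum degree is $\Delta$, and $s\sim s'$ denotes adjacency. A *penalty* is a nondecreasing function $a$ on the nonnegative integers with $a(0)=1$. We put $a(x)=a(\lfloor x\rfloor)$ for real $x$. The penalty has *index* $\alpha\in[0,\infty]$ if $a(2k)/a(k)\to2^\alpha$. For example, $(1+k)^\alpha$ has index $\alpha$, and $e^{ck}$ has index $\infty$ for every $c>0$. A finite index implies $a(k)=k^{\alpha+o(1)}$. The penalty is fixed, and implicit constants may depend on it.

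> Start with $u(s)=0$ for every state $s$. Until a goal is reached, repeat the following in the current state $s$:
> 1. Choose a neighbor $s'$ with probability proportional to $1/a(u(s'))$.
> 2. Increase $u(s)$ by one.
> 3. Move to $s'$.
>
> Figure 1: Randomized Node Counting

The *complexity* $H(n)$ of the method in Figure 1 is the largest expected number of moves needed to reach the goal, over all graphs with $n$ states and all start and goal states. Likewise, $C(n)\ge H(n)$ is the largest expected number of moves needed to visit all states.

Table 1 lists some of the exponents that we obtain. The first two rows bound both $H(n)$ and $C(n)$, up to factors $n^{o(1)}$. They coincide for every finite $\alpha\ge(1+\sqrt5)/2$ and leave a gap for smaller $\alpha$. The last row is exact for every $\alpha>0$. It concerns the Markov chain to which the method converges when $a(k)=(1+k)^\alpha$.

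| index $\alpha$ | $1/2$ | $1/\sqrt2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|
| upper bound (Theorem 1) | $43/16$ | $5/4+\sqrt2$ | $17/6$ | $18/5$ | $32/7$ |
| lower bound (Theorem 2) | $9/4$ | $1+\sqrt2$ | $8/3$ | $18/5$ | $32/7$ |
| long run (Theorem 3) | $5/2$ | $1+\sqrt2$ | $8/3$ | $18/5$ | $32/7$ |

Table 1: Worst-case exponents of $n$ (a random walk has exponent 3)

## 2 Complexity of Randomized Node Counting

### 2.1 Upper Bound

Let $X_t$ be the state after $t$ moves, and let $u_t(s)$ be the number of times $i<t$ with $X_i=s$. At time $t$, give edge $ss'$ the resistance
$$r_t(s,s')=a(u_t(s))\,a(u_t(s')),$$
and let $c_t(s)=\sum_{s'\sim s}1/r_t(s,s')$. The method moves from $s$ to $s'$ with probability $1/(r_t(s,s')c_t(s))$. It is therefore a random walk on an electrical network whose resistances never decrease.

Let $R_t$ denote effective resistance at time $t$. We use the standard facts about electrical networks in [Lyons and Peres, 2016], in particular that $R_t$ is a metric and is nondecreasing in $t$. Define the *local time*
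$$L_t(s)=\sum_{i<t:\,X_i=s}\frac1{c_i(s)}.$$

In a fixed network, voltages give martingales that compare the local times of different states. In a changing network there is an error term, as in [Amir et al., 2020]. Our first lemma bounds this error using only the monotonicity of the resistances. Its dyadic decomposition is the one from the classical Rademacher–Menshov inequality.

**Lemma 1** *List the states in any order $z=s_0,s_1,\dots,s_{n-1}$. Let $W_t=\sum_{j=1}^{n-1}R_t(s_{j-1},s_j)$ and $h=\lceil\log_2n\rceil$. For every state $v$, there is a martingale $M$ with $M_0=0$ and $|M_{t+1}-M_t|\le R_t(v,z)$ such that $F_t=L_t(v)-L_t(z)-M_t$ satisfies*
$$|F_t-F_{t'}|\le2h\sqrt{R_t(v,z)\,W_t}\qquad\text{for all }t'\le t.$$

**Proof:** Delete the row and column of $z$ from the Laplacian of the network at time $t$. Let $G_t$ be the inverse of this matrix, extended by zeros at $z$. Then $G_t(v,\cdot)$ is the voltage of a unit current from $v$ to $z$. Its values lie in $[0,R_t(v,z)]$, and its expected change in the next move is $-(1_{X_t=v}-1_{X_t=z})/c_t(X_t)$.

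Let $M_{t+1}-M_t$ be $G_t(v,X_{t+1})$ minus its expectation given $X_0,\dots,X_t$. Then $F_{t+1}-F_t=G_t(v,X_t)-G_t(v,X_{t+1})$. With $D_i=G_{i+1}-G_i$, it follows that
$$F_t-F_{t'}=G_{t'}(v,X_{t'})-G_t(v,X_t)+\sum_{t'\le i<t}D_i(v,X_{i+1}).\tag{1}$$
The first two terms together have absolute value at most $R_t(v,z)\le\sqrt{R_t(v,z)W_t}$.

The Laplacians are nonincreasing as quadratic forms, so every $D_i$ is positive semidefinite. The Cauchy–Schwarz inequality gives
$$\sum_{i<t}|D_i(v,X_{i+1})|\le\Big(\sum_{i<t}D_i(v,v)\Big)^{1/2}\Big(\sum_{i<t}D_i(X_{i+1},X_{i+1})\Big)^{1/2}.\tag{2}$$
The first sum on the right is at most $G_t(v,v)=R_t(v,z)$.

For the second sum, let $j^-$ be $j$ with its lowest binary one removed. Let $\xi_j=\delta_{s_j}-\delta_{s_{j^-}}$, where $\delta_s$ is the unit vector of state $s$. For each state $s$, the vector $\delta_s-\delta_z$ is a sum of at most $h$ distinct vectors $\xi_j$. Hence $D_i(s,s)\le h\sum_{j=1}^{n-1}\xi_j^\top D_i\xi_j$. This bound does not depend on $s$, so it telescopes over $i$:
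$$\sum_{i<t}D_i(X_{i+1},X_{i+1})\le h\sum_j\xi_j^\top G_t\xi_j=h\sum_jR_t(s_{j^-},s_j)\le h^2W_t.$$
The last step uses the triangle inequality. The intervals $(j^-,j]$ have at most $h$ different lengths, and intervals of equal length are disjoint. Substituting into (2) and (1) proves the lemma. ∎

The second lemma converts local times into visit counts. For $s\sim s'$, let $Y_t(s,s')$ be the sum of $r_i(s,s')$ over all $i<t$ with $X_i=s$ and $X_{i+1}=s'$. We write $\lesssim$ for an inequality that holds up to a constant factor independent of the graph and of time.

**Lemma 2** *The process $Y_t(s,s')-L_t(s)$ is a martingale. If $\gamma\ge0$ and $(1+k)^\gamma\lesssim a(k)$, then*
$$u_t(s)^{1+2\gamma}\lesssim d(s)^\gamma\sum_{s'\sim s}Y_t(s,s')\qquad\text{and}\qquad t^{1+2\gamma}\lesssim n^{2\gamma}\sum_s\sum_{s'\sim s}Y_t(s,s').$$

**Proof:** The first claim follows from the transition probabilities.

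For any $K>0$, at most $K$ moves leave a given state while it has $1+u\le K$, and at most $K$ moves enter it while this holds. Let $U=u_t(s)$. At least half of the $U$ moves out of $s$ therefore have $1+u>U/4$ at $s$ and $1+u>U/(4d(s))$ at the destination. Summing their resistances gives the first inequality. Similarly, at least half of all $t$ moves have $1+u>t/(4n)$ at both ends, which gives the second. ∎

Lemma 1 bounds local times by resistances, and Lemma 2 bounds resistances by a power of the local times that is smaller than one. To combine them, we use two published results. Here $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable.

**Fact A** [Garsia, 1973]. Let $0=A_0\le A_1\le\dots\le A_K$ be bounded and adapted to a filtration $(\mathcal F_t)$, and let $Z\ge0$. If $E[A_K-A_{t-1}\mid\mathcal F_t]\le E[Z\mid\mathcal F_t]$ for $1\le t\le K$, then $\|A_K\|_p\le p\|Z\|_p$ for all $p\ge1$.

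**Fact B** [David and Feige, 2018]. Give each edge $ss'$ the resistance $\min(d(s),d(s'))$. Then the states have a cyclic order in which the effective resistances between consecutive states sum to $O(n)$.

David and Feige show that the corresponding walk has cyclic cover time $O(n^2)$. Fact B is this statement rewritten with the commute-time identity, since the total conductance is at least $n/2$.

Define
$$\kappa=\frac{2\alpha(1+\alpha)}{1+2\alpha},\qquad b(\lambda)=\frac{\max(0,\lambda-1)+\max(\lambda/2,\lambda-1)}2,\qquad e(\alpha)=\frac1{1+2\alpha}+b(\kappa).$$

**Theorem 1** *Let the penalty have finite index $\alpha$. For every $\epsilon>0$, the expected number of moves needed to visit all states is $O(n^{2+\epsilon}\Delta^{e(\alpha)})$. If $a(k)=(1+k)^\alpha$, the expected number of moves needed to reach any given goal is $O(n^2\Delta^{e(\alpha)}\log n)$.*

**Proof:** Choose $0\le\gamma\le\gamma'<\gamma+1/2$ with $(1+k)^\gamma\lesssim a(k)\lesssim(1+k)^{\gamma'}$. Both numbers can be taken arbitrarily close to $\alpha$, and equal to $\alpha$ for the power penalty. Fix $p\ge1$. Constants may now depend on $p$, $\gamma$ and $\gamma'$.

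Let $T_z$ be the time at which state $z$ is first reached, and let $T=\min(T_z,K)$ for an integer $K$. Define the finite number $\tau\ge1$ by
$$\tau^{1+2\gamma}=\max\Big(1,\ \max_{s\sim s'}\|Y_T(s,s')\|_p\Big).$$

*Part 1: Counts.* Lemma 2 and Minkowski's inequality give
$$\|1+u_T(s)\|_{p(1+2\gamma)}\lesssim\tau\,d(s)^{(1+\gamma)/(1+2\gamma)},\qquad\|T\|_p\lesssim\tau\,n\,\Delta^{1/(1+2\gamma)}.\tag{3}$$
Put $\lambda=2\gamma'(1+\gamma)/(1+2\gamma)$. Since $2\gamma'<1+2\gamma$, Jensen's inequality gives $\|a(u_T(s))\|_{2p}\lesssim\tau^{\gamma'}d(s)^{\lambda/2}$. Hence
$$\|r_T(s,s')\|_p\lesssim\tau^{2\gamma'}\big(d(s)d(s')\big)^{\lambda/2}.\tag{4}$$

*Part 2: Effective resistances.* The degrees along a shortest path sum to at most $3n$, since no state is adjacent to more than three states of the path. Summing (4) along a shortest path from $s$ to $z$ gives
$$\|R_T(s,z)\|_p\lesssim\tau^{2\gamma'}n\,\Delta^{\max(0,\lambda-1)}.\tag{5}$$

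Define $W_T$ by the order of Fact B, started at $z$. By Thomson's principle, $R_T(s_{j-1},s_j)$ is at most the energy, under $r_T$, of any unit flow from $s_{j-1}$ to $s_j$. We take the unit current of the network of Fact B, which is not random. Since
$$\big(d(s)d(s')\big)^{\lambda/2}\le\Delta^{\max(\lambda/2,\lambda-1)}\min(d(s),d(s')),$$
inequality (4), Minkowski's inequality and Fact B give
$$\|W_T\|_p\lesssim\tau^{2\gamma'}n\,\Delta^{\max(\lambda/2,\lambda-1)}.\tag{6}$$

*Part 3: The bound on $\tau$.* Fix $s\sim s'$, and let $A_t=Y_{\min(t,T)}(s,s')$. Each increment of $A$ is at most $r_T(s,s')$. Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. Since $L_T(z)=0$, optional stopping in Lemmas 2 and 1 gives
$$E[A_K-A_t\mid\mathcal F_t]=E[L_T(s)-L_{\min(t,T)}(s)\mid\mathcal F_t]\le E\big[2h\sqrt{R_T(s,z)W_T}\ \big|\ \mathcal F_t\big].$$
Thus Fact A applies with $Z=r_T(s,s')+2h\sqrt{R_T(s,z)W_T}$. By (4), (5), (6) and $\Delta^\lambda\le n\Delta^{b(\lambda)}$, we obtain
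$$\tau^{1+2\gamma}\lesssim\tau^{2\gamma'}\,n\,\Delta^{b(\lambda)}\log n.$$
Solving for $\tau$, substituting into (3) and letting $K\to\infty$ yields
$$\|T_z\|_p\lesssim n\,\Delta^{1/(1+2\gamma)}\big(n\,\Delta^{b(\lambda)}\log n\big)^{1/(1+2\gamma-2\gamma')}.$$

The choice $p=1$, $\gamma=\gamma'=\alpha$ proves the second claim. For the first, use $E\max_zT_z\le n^{1/p}\max_z\|T_z\|_p$, with $p$ large and $\gamma,\gamma'$ close to $\alpha$. ∎

Three cases deserve mention.

- If $0<\alpha\le1$, then $0<\kappa<2$, and so $b(\kappa)<\kappa/2\le2\alpha/(1+2\alpha)$. Hence $e(\alpha)<1$, and the worst case is polynomially smaller than that of a random walk.
- If $\alpha\ge(1+\sqrt5)/2$, then $\kappa\ge2$ and $e(\alpha)=2\alpha^2/(1+2\alpha)$.
- On graphs of bounded degree, such as grids with arbitrary obstacles, every penalty of finite index gives expected cover time at most $n^{2+o(1)}$.

### 2.2 Lower Bound

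Let the index be $\alpha\in(0,\infty]$. Put $\beta=\alpha/(1+\alpha)$, with $\beta=1$ if $\alpha=\infty$. Let $\sigma_j=1+\beta+\dots+\beta^{j-1}$ and $\sigma_0=0$.

We borrow from [Szymanski and Koenig, 1998] the idea of a path of *subroots* with attached leaves, which is traversed in repeated passes. Their passes are produced by adversarial tie-breaking. Ours have to survive random choices, so we arrange for the counts of competing subroots to differ by a polynomial factor.

Fix an even number $J\ge4$, then a real number $q>1$, and then an integer $m\ge4$, such that
$$q^2\sigma_{j-1}<\sigma_j\quad(1\le j\le J),\qquad q^{3-m}\sigma_J<1.\tag{7}$$
Any $q$ sufficiently close to one can be used. These three parameters stay constant while a size parameter $N$ tends to infinity.

```
 goal  start
  z --- g0 --- g1 --- g2 --- g3 --- ... --- gm --- w  (in a clique of N states)
               |      |      |              |
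             leaves leaves leaves         leaves
```
Figure 2: The graph for the lower bound

In Figure 2, subroot $g_i$ has $\lceil N^{\ell_i}\rceil$ leaves, where $\ell_1=1$ and $\ell_i=q^{i-m}$ for $2\le i\le m$. If $\alpha$ is finite, $g_m$ is joined to one state $w$ of a clique with $N$ states. If $\alpha=\infty$, the clique is omitted and the graph is a tree.

A *stay* at a subroot lasts from the arrival from an adjacent subroot until the next move to an adjacent subroot. It includes all excursions to leaves and to the clique. An *odd pass* goes from $g_2$ to $g_m$, and an *even pass* goes from $g_m$ to $g_2$. Neither reverses direction along the subroots.

**Lemma 3** *With probability at least $1/4-o(1)$, the method proceeds from $g_0$ through $g_1$ to $g_2$ and then makes $J$ consecutive passes, with the following properties. When it moves from $g_i$ to $g_{i'}$ in pass $j$, it holds that $u(g_i)=N^{y(j,i)+o(1)}$, where*
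$$y(j,i)=\ell_i+\beta\ell_{i'}+\beta^2\ell_i+\beta^3\ell_{i'}+\cdots\qquad(j\text{ terms}).$$
*If $\alpha$ is finite, it moves from $g_m$ to $w$ at most $N^{\alpha+o(1)}$ times during these passes.*

**Proof:** Only a bounded number of stays is involved, so we may intersect events of high probability (probability tending to one) over all of them.

*Part 1: Clocks.* We generate the choices by Rubin's construction [Davis, 1990]. Each subroot has a clock that runs only while the method is at that subroot. Each neighbor with count $k$ has a pending exponential alarm of mean $a(k)$ on this clock, and the first alarm to ring determines the move. The alarms of adjacent subroots are drawn anew for each stay.

On the clock of their subroot, the leaves ring as independent birth processes with rates $1/a(0),1/a(1),\dots$. The count of $w$ is at least the number of completed excursions from $g_m$ to the clique. Hence the number of moves from $g_m$ to $w$ is dominated by one more birth process of the same kind.

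Such a process has the following two properties for every integer $k\ge1$.

(a) By clock reading $ka(k)\log N$, it has rung $k$ times, except with probability at most $1/\log N$. This is Markov's inequality.

(b) By clock reading $ka(k)$, it has rung at most $2k$ times in expectation. This is because its rate after $k$ rings is at most $1/a(k)$.

*Part 2: One stay.* Consider a stay at $g_i$, and let $U$ be the smallest count of an adjacent subroot. Suppose that either $U=0$ and $y=0$, or $U=N^{y+o(1)}$ with $y>0$. We claim that, with high probability, the stay ends with
$$u(g_i)=N^{\ell_i+\beta y+o(1)}.\tag{8}$$

The clock duration of this stay is exponential, with mean between $a(U)/2$ and $a(U)$. The earlier stays at $g_i$ had means at most $a(U)$, because counts never decrease. Thus the stay ends at a reading $\chi=a(U)N^{o(1)}$ with high probability.

Let $y>0$, and put $k_\pm=\lceil N^{\beta y\pm\epsilon}\rceil$ for a small fixed $\epsilon>0$. Then, with high probability,
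$$k_-a(k_-)\log N\le\chi\le k_+a(k_+).$$
For finite $\alpha$, this holds because $\chi=N^{\alpha y+o(1)}$ and $k_\pm a(k_\pm)=N^{\alpha y\pm(1+\alpha)\epsilon+o(1)}$. For $\alpha=\infty$, it holds because $a(U)/a(k_-)$ and $a(k_+)/a(U)$ exceed every power of $N$.

Apply (a) and (b) at these two deterministic readings, together with Markov's inequality. With high probability, at least half of the leaves have rung $k_-$ times, and the total number of rings is at most $N^{\ell_i}k_+\log N$. The count $u(g_i)$ differs from the number of rings of its leaves and, if $i=m$, of $w$ by a bounded amount. Since $\epsilon$ is arbitrary, (8) follows. The same argument bounds the number of moves from $g_m$ to $w$ by $N^{\beta y+o(1)}$.

If $U=0$, then $N^{-\epsilon}\le\chi\le N^\epsilon$ with high probability. By the first reading, each leaf has rung independently with probability at least $N^{-\epsilon}/2$. By the second, it has rung at most $N^\epsilon$ times in expectation. Again (8) follows.

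Finally, suppose that the other adjacent subroot has count $N^{y'+o(1)}$ with $y'>y$. The ratio of the two penalties then tends to infinity, so with high probability the stay ends with a move to the subroot with count $U$. Thus the exponents of the counts follow LRTA* with costs $\ell_i$ and discount factor $\beta$.

*Part 3: The passes.* The first move leads to $g_1$ with probability $1/2$. The stay at $g_1$ ends at $g_2$ with probability at least $1/2$. By (8), it leaves $u(g_1)=N^{1+o(1)}$.

We continue by induction over the stays. Consider the stay at $g_i$ that should end with the move to $g_{i'}$ in pass $j$. If $j=1$, then $g_{i'}$ is unvisited. Otherwise, $g_{i'}$ was last left in pass $j-1$, toward $g_i$. In both cases its exponent is at most $q\ell_i\sigma_{j-1}$. We distinguish three cases.

1: $2<i<m$. The other adjacent subroot was just left in pass $j$, toward $g_i$. Its exponent is at least $\ell_i\sigma_j/q$, which is larger by (7).

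2: $i=2$. The other adjacent subroot is $g_1$. Its exponent is one, which is larger by (7).

3: $i=m$. There is no other adjacent subroot.

By Part 2, the method moves to $g_{i'}$, and (8) gives the exponent $y(j,i)$. For finite $\alpha$, all exponents are at most $\sigma_J\le1+\alpha$. The number of moves from $g_m$ to $w$ is therefore at most $N^{\beta(1+\alpha)+o(1)}=N^{\alpha+o(1)}$. ∎

**Theorem 2** *If the penalty has index $\infty$, then $H(n)=n^{\omega(1)}$, even when only trees are considered. If it has index $0<\alpha<\infty$, then*
$$H(n)\ge n^{2+2\alpha^2/(1+2\alpha)-o(1)}.$$

**Proof:** Given $n$, take $N=\lfloor n/(2m+3)\rfloor$ and attach the unused states to the goal.

If $\alpha=\infty$, Lemma 3 shows that, with probability at least $1/4-o(1)$, state $g_m$ is visited at least $N^{J/q-o(1)}$ times before the goal is reached. Since $J$ is arbitrary and $q<2$, the first claim follows.

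Let $\alpha$ be finite, and fix any $\nu$ with $\alpha<\nu<1+2\alpha^2/(1+2\alpha)$. Every $y_*<1+\alpha$ that is sufficiently close to $1+\alpha$ satisfies
$$y_*>\nu,\qquad1+2\alpha y_*>(1+2\alpha)\nu.\tag{9}$$
Fix such a $y_*$. Since $\sigma_j\to1+\alpha$, we can choose $J$ and $q$ with $\sigma_{J-2}/q>y_*$.

Call the stay at $g_m$ that follows pass $J-1$ the *last stay*. On the event of Lemma 3, both $u(g_m)$ and $u(g_{m-1})$ are at least $N^{y_*}$ throughout this stay. Put $V=N^\nu$ and $t_0=NV/\log N$. We show that the last stay is unlikely to end by time $t_0$.

Until time $t_0$, at most $2N/\log N$ states have a count above $V/2$. For large $N$, each clique state therefore has at least $N/2$ neighbors in the clique with count at most $V/2$.

*Part 1: The count of $w$.* While $u(w)\ge V/2$, a move from another clique state leads to $w$ with probability at most $2/N$. The expected number of such moves before time $t_0$ is $O(V/\log N)$, so with high probability there are at most $V/4$. On the event of Lemma 3, only $N^{\alpha+o(1)}=o(V)$ moves enter $w$ from $g_m$. Hence, outside an event of probability $o(1)$, it holds that $u(w)\le V$ until time $t_0$ or the end of the last stay, whichever comes first.

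*Part 2: Ending the last stay.* Call a time $t\le t_0$ *regular* if $u(w)\le V$ and $u(g_m),u(g_{m-1})\ge N^{y_*}$. Let
$$\pi=a(V)/a(N^{y_*})=N^{\alpha(\nu-y_*)+o(1)}.$$
From $g_m$ at a regular time, the method reaches $g_{m-1}$ before $w$ with probability at most $\pi$, since visits to leaves change neither of these two counts. From $w$ at a regular time, it moves to $g_m$ with probability at most $2\pi/N$.

The last stay can end in only two ways. Either $g_{m-1}$ is chosen before the first visit to $w$, or some move from $w$ to $g_m$ is followed by a visit to $g_{m-1}$ before the next visit to $w$. At most $V+1$ moves leave $w$ at regular times. The probability that the stay ends while all its times are regular is therefore at most
$$\pi+2(V+1)\pi^2/N,$$
which tends to zero by (9).

Thus, with probability at least $1/4-o(1)$, the goal has not been reached by time $t_0=N^{1+\nu}/\log N$. Letting $\nu$ approach $1+2\alpha^2/(1+2\alpha)$ proves the second claim. ∎

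Theorems 1 and 2 show that, among penalties that have an index, $H(n)$ and $C(n)$ are polynomial exactly when the index is finite. In particular, Boltzmann exploration is superpolynomial at every fixed temperature. For $\alpha>(1+\sqrt3)/2$, the worst case exceeds that of a random walk. For $(1+\sqrt5)/2\le\alpha<\infty$, both $H(n)$ and $C(n)$ equal
$$n^{2+2\alpha^2/(1+2\alpha)+o(1)}.$$

### 2.3 Long-Run Complexity

An agent that covers its environment repeatedly never stops counting. We now determine how long such an agent eventually needs to travel between two states. Convergence results for related walks are usually obtained by stochastic approximation [Benaïm, 1997; Doshi et al., 2023]. Here convergence follows directly from Lemmas 1 and 2.

**Lemma 4** *Let $a(k)=(1+k)^\alpha$ with $\alpha>0$, and run the method without a goal. Almost surely, its transition probabilities converge to those of the random walk with conductances $c(s,s')=(x(s)x(s'))^{-\alpha}$, where $x$ is the unique positive solution of*
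$$x(s)=\sum_{s'\sim s}\big(x(s)x(s')\big)^{-\alpha}.\tag{10}$$

**Proof:** In this proof the graph is fixed, and constants may depend on it. The martingales of Lemmas 1 and 2 have increments $O(t^{2\alpha})$. By Azuma's inequality and the Borel–Cantelli lemma, they are $o(t^{1+2\alpha})$ almost surely. The error in Lemma 1 is $O(t^{2\alpha})$. Hence all the numbers $L_t(s)$ and $Y_t(s,s')$ differ from one another by $o(t^{1+2\alpha})$.

By Lemma 2 and the bound $L_t(s)\le u_t(s)(1+t)^{2\alpha}$, these numbers have order exactly $t^{1+2\alpha}$, and every $u_t(s)$ has order $t$. Fix a state $z$, and define $\tau_t$ by $L_t(z)=\tau_t^{1+2\alpha}/(1+2\alpha)$. The upper and lower limits $\overline x(s)$ and $\underline x(s)$ of $u_t(s)/\tau_t$ are then positive and finite.

The definition of local time gives
$$\sum_{k=1}^{u_t(s)}k^\alpha=\sum_{i<t}\big(L_{i+1}(s)-L_i(s)\big)\sum_{s'\sim s}(1+u_i(s'))^{-\alpha}.$$
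The left side is asymptotic to $u_t(s)^{1+\alpha}/(1+\alpha)$. Since $L_i(s)/L_i(z)\to1$ and $L_{i+1}(s)/L_i(s)\to1$, comparison with an integral gives
$$\sum_{i<t:\,\tau_i>0}\big(L_{i+1}(s)-L_i(s)\big)\tau_i^{-\alpha}=(1+o(1))\,\frac{\tau_t^{1+\alpha}}{1+\alpha}.$$
Therefore
$$\overline x(s)^{1+\alpha}\le\sum_{s'\sim s}\underline x(s')^{-\alpha},\qquad\underline x(s)^{1+\alpha}\ge\sum_{s'\sim s}\overline x(s')^{-\alpha}.\tag{11}$$

The ratio $\rho=\max_s\overline x(s)/\underline x(s)$ thus satisfies $\rho^{1+\alpha}\le\rho^\alpha$, so $\rho=1$. Hence $u_t/\tau_t$ converges to a solution of (10), and the transition probabilities converge as claimed. The pointwise maximum and minimum of two positive solutions also satisfy (11), so the solution is unique. ∎

**Theorem 3** *For every $\alpha>0$, the largest expected hitting time of the limiting walk of Lemma 4, over all graphs with $n$ states and all pairs of states, is*
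$$\Theta\Big(n^{2+\max(1,\,2\alpha^2)/(1+2\alpha)}\Big).$$
*The exponent is smallest at $\alpha=1/\sqrt2$, where it equals $1+\sqrt2$.*

**Proof:** Let $\mu=\sum_sx(s)$. By (10), $\mu$ is the sum of $c(s,s')$ over all ordered pairs of adjacent states. The commute time between two states is therefore $\mu$ times their effective resistance. The stated exponent equals $1+1/(1+2\alpha)+\max(1,\kappa)$.

*Part 1: Upper bound.* Ordered pairs with an end satisfying $x\le\mu/(4n)$ contribute at most $\mu/2$ to $\mu$. Hence $\mu/2\le n^2(\mu/(4n))^{-2\alpha}$, that is, $\mu\lesssim n^{1+1/(1+2\alpha)}$.

Each state $s$ has an edge $ss'$ with conductance $c\ge x(s)/d(s)$. Since $x(s')\ge c$,
$$1=c\,x(s)^\alpha x(s')^\alpha\ge x(s)^{1+2\alpha}d(s)^{-1-\alpha}.$$
Thus $x(s)\le d(s)^{(1+\alpha)/(1+2\alpha)}$, and every edge $ss'$ has resistance at most $(d(s)d(s'))^{\kappa/2}$. Summing along a shortest path, as in (5), bounds all effective resistances by $O(n^{\max(1,\kappa)})$.

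*Part 2: Lower bound.* Let $N=\lfloor n/5\rfloor$. Take a clique with $N$ states, and two adjacent subroots with $N$ leaves each. Join one clique state to the first subroot by a path through all remaining states.

By uniqueness in Lemma 4, the other $N-1$ clique states have a common value $x$. Equation (10) gives $x\ge(N-2)x^{-2\alpha}$, so $\mu=\Omega(n^{1+1/(1+2\alpha)})$.

A state of degree two has $x\le2$ by Part 1. Each edge of the path therefore has resistance at least $1/2$.

A leaf of subroot $g$ has value $x(g)^{-\alpha/(1+\alpha)}$, and this is also the conductance of its edge. Hence $x(g)\ge Nx(g)^{-\alpha/(1+\alpha)}$, that is, $x(g)\ge N^{(1+\alpha)/(1+2\alpha)}$. The edge between the two subroots thus has resistance at least $N^\kappa$.

The effective resistance between the clique and the second subroot is therefore $\Omega(n+n^\kappa)$. One of the two hitting times is at least half the commute time, which proves the lower bound.

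Finally, $1/(1+2\alpha)$ decreases in $\alpha$ and $2\alpha^2/(1+2\alpha)$ increases. They meet at $\alpha=1/\sqrt2$, where both equal $\sqrt2-1$. ∎

## 3 Conclusion

A preference for less visited states need not cost polynomial complexity on undirected graphs. With the same counters and the same update as Node Counting, every penalty of finite index has polynomial complexity, and every index in $(0,1]$ gives a better worst case than a random walk. For large indices the exponent grows linearly, and every penalty of infinite index is superpolynomial on some trees.

The exact exponents of $H(n)$ and $C(n)$ for $0<\alpha<(1+\sqrt5)/2$ remain open. We conjecture that they equal the long-run exponent of Theorem 3. Our upper bound exceeds that exponent by at most $1/4$. The whole difference arises in Lemma 1, where $W_t$ also counts dead ends that carry no current toward the goal.
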